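# What Sparse Auto-Encoders Can Learn When Features Depend on Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the features that generated a data set be recovered from unlabeled examples when they outnumber the dimensions and do not occur independently? Known polynomial-time recovery guarantees for sparse coding restrict how features co-occur, in at least part of the data. This paper removes that restriction. We let the active features and their magnitudes have an arbitrary joint distribution, keeping the usual assumptions of random signs and a bounded range of magnitudes. For polynomially many features in $\mathbb R^d$, as close to orthogonal as random vectors, with up to $d^{1-\gamma}$ active at once, a polynomial-time algorithm returns a list containing every feature of inverse-polynomial frequency. If magnitudes vary independently, for instance uniformly in $[1,2]$, it returns exactly the true dictionary, whatever the pattern of co-occurrence. At these sparsities this answers a question of Awasthi and Vijayaraghavan. More generally, any feature that a linear probe of bounded norm reads with polynomially small interference can be approximated without labels. Finally, a statistical query lower bound shows that polynomially small interference is necessary for polynomial time.

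## 1. Introduction

Representation learning rests on the hope that the factors which produced the data can be found by looking at the data alone. Auto-encoders pursue this by reconstructing their input under a constraint. Alain and Bengio (2014), following Vincent (2011), identified the outcome for two such constraints: denoising and contractive auto-encoders estimate the score of the data density. They closed by asking for results on *sparse* auto-encoders.

The denoising side of this program is now well developed. Accurate scores suffice for sampling (see Chen et al., 2026). Learning algorithms are known for data that form a moderate number of Gaussian clusters (Gatmiry et al., 2024; Diakonikolas and Kane, 2024; Do and Dao, 2026). Sparse codes are of another kind: an example that combines $s$ out of $m$ features can fall in any of $\binom ms2^s$ clusters. The object to learn is then the set of features itself (Olshausen and Field, 1997). This is also the purpose for which sparse auto-encoders are trained on the activations of language models (Elhage et al., 2022; Bricken et al., 2023).

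Real features imply one another, exclude one another and fire in groups. Such dependence is known to mislead trained auto-encoders (Chanin et al., 2025), and it is largely excluded by the theory of dictionary learning. *Can the features be recovered efficiently when their pattern of occurrence is arbitrary?* Awasthi and Vijayaraghavan (2018) posed this question. They proved identifiability under a mild condition, and gave an efficient algorithm when examples with random supports are mixed into the data.

Section 2 describes the model and states the main result, which needs no random supports. Section 3 explains the algorithm, shows how to discard spurious features, and compares with earlier work. Section 4 gives the lower bound. All proofs are in the Appendix.

## 2. Sparse Auto-Encoders and Dependent Features

An example $x\in\mathbb R^d$, $d\ge2$, is generated as

$$x=\sum_{j=1}^m h_ja_j+\sigma\xi,\qquad h_j=\varepsilon_j\lambda_j. \tag{1}$$

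The *features* $a_j$ are unknown unit vectors. The signs $\varepsilon_j$ are independent and uniform, and $\xi\sim\mathcal N(0,I)$. The vector of *magnitudes* $\lambda\in[0,\infty)^m$ has an **arbitrary unknown distribution**, and $\lambda,\varepsilon,\xi$ are independent. The *support* is $S=\{j:\lambda_j\ne0\}$. Symmetric signs with strongly dependent magnitudes are a familiar description of natural images (Wainwright and Simoncelli, 1999).

Given $\lambda$, the projection $\langle u,x\rangle$ has variance

$$V_\lambda(u)=\sum_j\lambda_j^2\langle a_j,u\rangle^2+\sigma^2\|u\|^2 .$$

We assume throughout that, for some $B\ge2$, almost surely

$$V_\lambda(u)\le B^2\|u\|^2\quad\text{for all }u. \tag{2}$$

Thus features that are active together do not pile up in one direction. In particular $\lambda_j\le B$.

**Definition.** Feature $i$ is *$(q,\delta)$-readable* if $\lambda_i\in\{0\}\cup[1,B]$ almost surely, its frequency $q_i=\Pr(\lambda_i\neq0)$ is at least $q$, and some *probe* $w_i\in\mathbb R^d$ satisfies

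$$\|w_i\|\le B,\qquad \langle w_i,a_i\rangle=1,\qquad V_\lambda(w_i)-\lambda_i^2\le\delta^2\ \text{ almost surely}.$$

The feature is *tied* if one can take $w_i=a_i$.

So $\langle w_i,x\rangle$ equals $h_i$ plus interference of standard deviation at most $\delta$. These are features that a one-layer encoder can detect by thresholding. Neither the probes nor any values $h_i$ are shown to the learner.

Fix $q,\eta\in(0,1/2]$, where $\eta$ is the desired accuracy. For a sufficiently large absolute constant $c_0$, our algorithms assume the first relation below, and their cost is governed by the second:

$$0<\delta\le\Big(B\log\frac m{q\eta}\Big)^{-c_0},\qquad t=\Big\lceil\frac{\log(1/q)}{\log(1/\delta)}\Big\rceil. \tag{3}$$

**Theorem 1.** *Given $m,B,q,\delta,\eta$ and independent examples from (1), an algorithm outputs a list of unit vectors for which the following holds with probability at least $0.9$.*

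*(i) With $(dm/q)^{\mathrm{poly}(B,t)}\,\mathrm{poly}(1/\eta)$ examples and time, every tied $(q,\delta)$-readable feature is within distance $\eta$ of a vector in the list.*

*(ii) With $(dm/q)^{\mathrm{poly}(B,t,\log(1/\eta))}$ examples and time, the same holds for every $(q,\delta)$-readable feature.*

The other features need not be readable, and part (ii) does not require the features to be nearly orthogonal.

To see what this gives for dictionary learning, suppose that $|S|\le s$, that nonzero magnitudes lie in $[1,C]$, and that $\sigma\le\delta_0\le1$. Suppose also that the Gram matrix of any $s+1$ features is within $\delta_0$ of the identity in operator norm. This is the *restricted isometry property*. Then (2) holds with $B=2C$. Moreover $\sum_{j\in S\setminus\{i\}}\langle a_i,a_j\rangle^2\le\delta_0^2$, so every feature of frequency at least $q$ is tied and $(q,2C\delta_0)$-readable. Random unit vectors achieve $\delta_0=O(\sqrt{s\log m/d})$ (see Baraniuk et al., 2008). Substituting in (3) gives the following.

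**Corollary.** *Let $C$ be constant, let $m,1/q,1/\eta\le d^{O(1)}$, and let $\delta_0=O(\sqrt{s\log m/d})$. For every distribution of supports and magnitudes, the list of Theorem 1(i) is found*

- *in polynomial time if $s\le d^{1-\gamma}$, for any fixed $\gamma>0$;*
- *in quasi-polynomial time if $s\le d/\log^cd$, for a suitable constant $c$.*

## 3. From Moments and Local Means to Features

Independent sparse features are directions with heavy tails, and many algorithms look for such directions. With dependence this signal is unreliable. If a group of orthogonal features always fires together with magnitude $1$, a generic direction in their span has *heavier* tails than the features do.

We use a different signal. If $u$ has small correlation with every feature, then $\langle u,x\rangle$ is nearly Gaussian given $\lambda$. Its law is then close to a scale mixture of centered Gaussians, whatever the law of $\lambda$. The output of a probe is either near zero or of size between $1$ and $B$, and no such mixture behaves in this way.

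### 3.1 A Test with Three Moments

The proofs use the following parameters, all polynomially related to $B$ and $t$ except $\beta$:

$$\Gamma=2^{30}B^5t^2,\quad \zeta=\frac1{12\Gamma^2},\quad T=\Big\lceil\frac{24t^2}\zeta\Big\rceil,\quad\theta=\frac1{2BT^2},\quad\nu=\frac{\theta^2}8,\quad\beta=\zeta^t .$$

Write $M_k(u)=\mathbb E\langle u,x\rangle^{2k}$ and

$$F(u)=M_{2t}(u)-\beta\big(M_t(u)+M_T(u)\big).$$

For a Gaussian of small variance the moment $M_t$ makes $F$ negative. For one of large variance $M_T$ does. Since $F$ is linear in the data distribution, mixing cannot make it positive.

To search for directions with $F>0$ we use the sum-of-squares relaxation. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $u$ of degree at most $2T+2$ such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}\phi^2\ge0$ whenever $\deg\phi\le T+1$;
- $\tilde{\mathbb E}[(1-\|u\|^2)\phi^2]\ge0$ whenever $\deg\phi\le T$.

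Every distribution on the unit ball defines one, and the conditions are semidefinite constraints.

**Proposition 1.** *If $\tilde{\mathbb E}F>0$, there are a feature $a_j$ and a polynomial $\phi$ of degree at most $T-1$ with $\tilde{\mathbb E}[\langle a_j,u\rangle^2\phi^2]>\theta^2\,\tilde{\mathbb E}\phi^2$.*

### 3.2 Collecting Directions

Proposition 1 lets us extract a vector that is weakly correlated with some feature. We then require $u$ to be nearly orthogonal to that vector and repeat. Only boundedly many nearly orthogonal vectors can correlate with one feature, so the process stops.

**Proposition 2.** *With $(dm/q)^{\mathrm{poly}(B,t)}$ examples and time, and with probability at least $0.98$, one can compute a finite subset $\mathcal L$ of the unit ball such that*

$$\|u\|\le1\ \text{ and }\ |\langle v,u\rangle|\le\nu\ \text{ for all }v\in\mathcal L\quad\Longrightarrow\quad F(u)\le\beta q .$$

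We apply this to the *difference* between a true probe and a candidate with similarly bounded moments. If they nearly agree on $\mathcal L$, they give nearly the same outputs on the data. A candidate that agrees on $\mathcal L$ can be built in a bounded number of perceptron steps, so we enumerate all such sequences of steps.

### 3.3 The Local Mean

Let $\tau(z)=\mathrm{sign}(z)\mathbf 1\{|z|\ge1/2\}$ and

$$\mu(w)=\mathbb E\big[\tau(\langle w,x\rangle)\,x\big].$$

Up to scale, this is the mean of the examples in the half-space $\langle w,x\rangle\ge1/2$. Alain and Bengio related the reconstruction to the mean over a small ball. For a sparse code, the mean over a half-space gives the decoder weights.

**Proposition 3.** *Let feature $i$ be $(q,\delta)$-readable, with $p/2<q_i\le p$. Let $w\in\mathbb R^d$ and $u=(w-w_i)/(8B)$. If $\|\hat\mu-\mu(w)\|\le q\eta/(32\Gamma)$, then*

$$\Big\|\frac{\hat\mu}{\|\hat\mu\|}-a_i\Big\|\le\frac{\Gamma^t}p\,\mathbb E\,V_\lambda(u)^{2t}+\frac\eta{4\Gamma}.$$

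For a tied feature the improved decoder vector is also an improved probe. Iterating then converges geometrically, which explains the better dependence on $\eta$ in Theorem 1(i).

### 3.4 Spurious Features

In general the true dictionary cannot be singled out from the list. Awasthi and Vijayaraghavan give the reason. Take four orthonormal features and activate a uniformly random pair with magnitude $1$. Then $x$ is uniform on the 24 vectors $\pm a_i\pm a_j$, and it has the same description in the basis obtained by a $4\times4$ Hadamard transform. Mild conditions remove such ambiguities.

**Theorem 2.** *Assume (3) and let $\kappa=10^{-3}B^{-3}$. Suppose that every feature is tied and $(q,\delta)$-readable. Suppose that, given $S$, the magnitudes $\lambda_j$, $j\in S$, are independent with $\Pr(\lambda_j\le1+\kappa\mid S)\ge q$. Suppose finally that one of the following is known to hold:*

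*(a) $\Pr(1.2\le\lambda_j\le1.8\mid S)\ge q$ for all $j\in S$;*

*(b) every set $J$ of two, three or four features has $\Pr(|S\cap J|\text{ is odd})\ge q$;*

*(c) all nonzero magnitudes equal $1$, and every set $J$ of four features has $\Pr(|S\cap J|\notin\{0,2\})\ge q$.*

*Then, at the cost stated in Theorem 1(i) and with probability at least $0.8$, an algorithm outputs exactly $m$ unit vectors $\hat a_j$ satisfying $\|\hat a_j-a_j\|\le\eta$, up to order and sign.*

Case (a) asks nothing of the supports beyond the frequency of each feature. It covers magnitudes uniform in $[1,2]$. Case (b) holds for an inverse-polynomial $q$ when an inverse-polynomial fraction of the supports is uniformly random. Case (c) excludes only quadruples that fire in pairs, as in the example above.

The output defines a sparse auto-encoder $r=g\circ f$ with tied weights:

$$f_j(x)=\langle\hat a_j,x\rangle\mathbf 1\{|\langle\hat a_j,x\rangle|\ge1/2\},\qquad g(h)=\sum_jh_j\hat a_j .$$

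By the tail bound (4) below, its active units on a new example are exactly $S$, except with probability $2me^{-1/(32\delta^2)}+2me^{-1/(32B^2\eta^2)}$.

### 3.5 Relation to Dictionary Learning

Spielman et al. (2012), Agarwal et al. (2014) and Arora et al. (2014, 2015) recover dictionaries at sparsity up to about $\sqrt d$, from supports that are random or have nearly independent low-order marginals. Barak et al. (2015) and Ma et al. (2016) reach much higher sparsity using sums of squares. They allow some dependence, but their moment conditions require two features to fire together much less often than each fires alone. Novikov and White (2023) reach almost linear sparsity for random dictionaries and random supports. Independent coefficients can be handled by independent component analysis (Goyal et al., 2014). Bhaskara and Tai (2019) treat arbitrary data, but find a larger approximate factorization rather than the true features.

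The closest work is that of Awasthi and Vijayaraghavan (2018). Their polynomial-time algorithm allows sparsity $\tilde O(\sqrt d)$ when part of the data has random supports. For $\pm1$ coefficients and arbitrary supports in which all triples of features occur, they prove identifiability by exhaustive search. Cases (b) and (c) of Theorem 2 cover these two kinds of support distributions, in polynomial time up to sparsity $d^{1-\gamma}$. To our knowledge, no polynomial-time recovery algorithm was known for arbitrary supports at any sparsity $d^{\Omega(1)}$.

Several of our tools are borrowed. Testing a candidate by the gap in its projections, and improving it by averaging, come from Awasthi and Vijayaraghavan. Multiplication operators on moment sequences are classical (Henrion and Lasserre, 2005). Rounding with a Gaussian vector that happens to correlate with the target is due to Ma et al. (2016). The new ingredients are the test of Proposition 1 and its use, through Proposition 2, to approximate all probes at once.

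## 4. The Limit of Polynomial Time

For $q=d^{-\Theta(1)}$, the exponent in Theorem 1(i) is bounded precisely when $\delta\le d^{-\Omega(1)}$. We show that this boundary is real for statistical query algorithms (Kearns, 1998). Such an algorithm chooses functions $\psi:\mathbb R^d\to[-1,1]$ and receives $\mathbb E\psi(x)$ up to an adversarial error, bounded by the *tolerance*. Our algorithm also uses the data only through averages of functions of one example.

**Theorem 3.** *Let $d$ be large, let $b$ divide $d$ with $\log^3d\le b\le\sqrt d$, and let $\ell$ be the largest even integer at most $\log d/\log b$. There is a distribution over noiseless models (1), with $B=2$, $m\le d^6$ and $s=d/b$ active features, in which every feature is tied and $(q,\delta)$-readable for*

$$q=\tfrac12d^{-5},\qquad\delta=10\sqrt{s\log d/d},$$

*and for which the following holds. An algorithm that makes at most $d^{\ell/10}$ queries of tolerance $d^{-\ell/10}$, and outputs at most $d^{\ell/10}$ unit vectors, has probability $o(1)$ of producing a vector $u$ with $\max_j|\langle u,a_j\rangle|\ge1/2$.*

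Here $t=\Theta(\ell)$. The problem solved by Theorem 1 in time $d^{\mathrm{poly}(t)}$ therefore has statistical query complexity $d^{\Omega(t)}$, which is superpolynomial when $s=d^{1-o(1)}$.

In the hard models the features form groups, and exactly one feature in each group is active. The dictionary is nearly isometric on the supports that occur, though not on all supports. The proof follows the moment-matching approach of Diakonikolas et al. (2017). Spherical designs were used for a related purpose by Diakonikolas et al. (2023).

## 5. Conclusion

Dependence between features does not prevent efficient recovery. With random signs and polynomially small interference, the features that a tied thresholding encoder could detect are found from unlabeled data in polynomial time, however they co-occur. With larger interference no statistical query algorithm achieves this in general.

The results concern what can be learned. They do not show that gradient descent on a penalized reconstruction error succeeds, and our exponents are far too large for practice. The upper and lower bounds differ by a power of $t$ in the exponent, and we do not know whether the lower bound extends to dictionaries with the restricted isometry property on all supports. The most useful extension would be to nonnegative activations, since our proofs rely on random signs.

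## References

- A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli and R. Tandon. Learning sparsely used overcomplete dictionaries. COLT, 2014.
- G. Alain and Y. Bengio. What regularized auto-encoders learn from the data generating distribution. JMLR, 2014. arXiv:1211.4246.
- S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. COLT, 2014.
- S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.
- P. Awasthi and A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. FOCS, 2018.
- B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. Constructive Approximation, 2008.
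- A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. COLT, 2019.
- T. Bricken et al. Towards monosemanticity: decomposing language models with dictionary learning. Transformer Circuits Thread, 2023.
- D. Chanin, T. Dulka and A. Garriga-Alonso. Feature hedging: correlated features break narrow sparse autoencoders. Preprint, 2025.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- I. Diakonikolas, D. Kane and Y. Sun. SQ lower bounds for learning mixtures of linear classifiers. NeurIPS, 2023.
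- Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
- N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.
- K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. STOC, 2014.
- D. Henrion and J.-B. Lasserre. Detecting global optimality and extracting solutions in GloptiPoly. In *Positive Polynomials in Control*, 2005.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
- C. Müller. *Spherical Harmonics*. Springer, 1966.
- A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. ALT, 2023.
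- B. Olshausen and D. Field. Sparse coding with an overcomplete basis set: a strategy employed by V1? Vision Research, 1997.
- D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- P. Vincent. A connection between score matching and denoising autoencoders. Neural Computation, 2011.
- M. Wainwright and E. Simoncelli. Scale mixtures of Gaussians and the statistics of natural images. NIPS, 1999.

## 6. Appendix

We count arithmetic operations on real numbers. Eigenvectors and projections onto convex bodies can be computed to exponentially small error in polynomial time, and we omit these errors.

If $Z$ is a linear form in independent signs and standard Gaussians, with variance $V$, then Jensen's, Khintchine's and Hoeffding's inequalities give

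$$V^k\le\mathbb EZ^{2k}\le(2k-1)!!\,V^k\le(kV)^k,\qquad\Pr(|Z|\ge z)\le2e^{-z^2/(2V)}. \tag{4}$$

Given $\lambda$, this applies to $\langle u,x\rangle$ and to the interference $\langle w_i,x\rangle-h_i$.

In Sections 6.1–6.4 we use only two properties of $t$, namely $\delta^t\le q$ and $t\le2\log(1/(q\eta))$. By the second, $\Gamma$ and $T$ are bounded by fixed powers of $B\log(m/(q\eta))$. For large $c_0$, (3) therefore implies

$$T\delta\le1,\qquad3Be^{-1/(64\delta^2)}\le\frac{q\eta}{32\Gamma}. \tag{5}$$

### 6.1 The Moment Test

**Proof of Proposition 1.** Suppose that

$$\tilde{\mathbb E}[\langle a_j,u\rangle^2\phi^2]\le\theta^2\,\tilde{\mathbb E}\phi^2\quad\text{for all $j$ and all $\phi$ with }\deg\phi\le T-1. \tag{6}$$

We show that $\tilde{\mathbb E}F\le0$.

Fix $\lambda$. Put $y_j=\lambda_j^2\langle a_j,u\rangle^2$ for $j\ge1$, $y_0=\sigma^2\|u\|^2$, and $V=\sum_{j\ge0}y_j$. Let $m_k(u)=\mathbb E[\langle u,x\rangle^{2k}\mid\lambda]$. Write $P\preceq Q$ when $Q-P$ is a polynomial in the $y_j$ with nonnegative coefficients. Such a polynomial is a sum of squares in $u$, so $\tilde{\mathbb E}P\le\tilde{\mathbb E}Q$.

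*(Part 1: comparison with a Gaussian.)* By the multinomial theorem, the coefficient of $\prod_{j\ge0}y_j^{k_j}$ in $m_k$ is its coefficient in $V^k$ multiplied by

$$\frac{(2k-1)!!}{\prod_{j\ge1}(2k_j-1)!!}.$$

This factor lies between $1$ and $(2k-1)!!$. It equals $(2k-1)!!$ unless $k_j\ge2$ for some $j\ge1$. The sum of the terms of $V^k$ with such a repeated index is $\preceq\binom k2V^{k-2}\sum_{j\ge1}y_j^2$, as one sees by choosing the two positions that coincide. Hence

$$V^k\preceq m_k\preceq k^kV^k,\qquad m_T\succeq(2T-1)!!\Big(V^T-T^2V^{T-2}\sum_{j\ge1}y_j^2\Big).$$

The polynomial $y_jV^{T-2}$ is a sum of squares of polynomials of degree $T-1$. So (6) and $\lambda_j\le B$ give $\tilde{\mathbb E}[y_j^2V^{T-2}]\le B^2\theta^2\tilde{\mathbb E}[y_jV^{T-2}]$ for $j\ge1$. Summing over $j$ and using $T^2B^2\theta^2=1/(4T^2)$, we obtain

$$\tilde{\mathbb E}\big[\beta(m_t+m_T)-m_{2t}\big]\ge\tilde{\mathbb E}\,\pi(V), \tag{7}$$

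where

$$\pi(v)=\beta v^t+\beta(2T-1)!!\Big(v^T-\frac{v^{T-1}}{4T^2}\Big)-(2t)^{2t}v^{2t}.$$

*(Part 2: $\pi\ge0$ on $[0,\infty)$.)* Let $v_0=\zeta/(8t^2)$, so that $T\ge3/v_0\ge2t$.

Suppose $v\le v_0$. Then $(2t)^{2t}v^{2t}\le(\zeta/2)^tv^t\le\beta v^t/2$. The middle term of $\pi$ is negative only if $v<1/(4T^2)$. In that case it is at least

$$-\beta T^T(4T^2)^{-(T-t)}v^t\ge-\beta2^{-T}v^t,$$

because $2(T-t)\ge T$. So $\pi(v)\ge0$.

Suppose $v\ge v_0$. Then $1/(4T^2)\le v/2$. Also $(2T-1)!!\ge(T/e)^T\ge v_0^{-T}$. The middle term is thus at least $\frac\beta2(v/v_0)^T\ge\frac\beta2(v/v_0)^{2t}$. This is at least $(2t)^{2t}v^{2t}$, since $(2tv_0)^{2t}=(\zeta v_0/2)^t\le\beta/2$.

A polynomial of degree $T$ that is nonnegative on $[0,\infty)$ can be written as $s_0(v)+vs_1(v)$, where $s_0,s_1$ are sums of squares and both terms have degree at most $T$. As $V$ is a sum of squares of linear forms, $\pi(V)$ is a sum of squares of degree at most $2T$. The right side of (7) is therefore nonnegative. Averaging over $\lambda$ gives $\tilde{\mathbb E}F\le0$. ∎

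### 6.2 Constructing the Directions

**Proof of Proposition 2.** *(Part 1: empirical moments.)* Let $\hat M_k$ be the empirical version of $M_k$ on $n$ examples. By (2), (4) and Hölder's inequality, a product of $2k$ coordinates of $x$ has second moment at most $(2kB^2)^{2k}$. The expected $\ell_1$ norm of the coefficients of $\hat M_k-M_k$ is thus at most $(2kd^2B^2)^k/\sqrt n$. With the stated number of examples, with probability $0.99$,

$$\|\text{coefficients of }\hat M_k-M_k\|_1\le\beta q/12\qquad\text{for }k\in\{t,2t,T\}. \tag{8}$$

A pseudo-expectation gives every monomial a value in $[-1,1]$. For squared monomials this follows by induction from the constraint involving $1-\|u\|^2$, and for the others from Cauchy–Schwarz. So the empirical version $\hat F$ of $F$ satisfies $|\tilde{\mathbb E}\hat F-\tilde{\mathbb E}F|\le\beta q/4$ for every $\tilde{\mathbb E}$.

*(Part 2: one round.)* Start with $\mathcal L=\emptyset$. In each round, maximize $\tilde{\mathbb E}\hat F$ to within $\beta q/4$ over pseudo-expectations satisfying

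$$\tilde{\mathbb E}\big[(\nu^2-\langle v,u\rangle^2)\phi^2\big]\ge0\qquad(v\in\mathcal L,\ \deg\phi\le T). \tag{9}$$

This is a bounded semidefinite program. The uniform distribution on the ball of radius $\nu/2$ is an explicit strictly feasible point. We can therefore find a strictly feasible solution of this quality in time polynomial in $d^T$, $|\mathcal L|$ and $\log(1/q)$.

If $\tilde{\mathbb E}\hat F\le\beta q/4$, stop. Evaluation at any point $u$ as in the proposition is feasible, so $\hat F(u)\le\beta q/2$ and $F(u)\le\beta q$, as required.

Otherwise $\tilde{\mathbb E}F>0$. Let $\mathcal H$ be the space of polynomials of degree at most $T$, with inner product $\tilde{\mathbb E}[\phi\phi']$. Its dimension is $D\le(d+1)^T$. For $v\in\mathbb R^d$ define a symmetric operator $X_v$ on $\mathcal H$, linear in $v$, by

$$\langle\phi,X_v\phi'\rangle=\tilde{\mathbb E}[\langle v,u\rangle\phi\phi'].$$

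Then $X_v\phi$ is the orthogonal projection of $\langle v,u\rangle\phi$ onto $\mathcal H$. Hence $\|X_v\phi\|^2\le\tilde{\mathbb E}[\langle v,u\rangle^2\phi^2]$, with equality if $\deg\phi\le T-1$. Three facts follow:

- $\sum_lX_{e_l}^2$ has norm at most $1$ for every orthonormal family $(e_l)$;
- $\|X_v\|\le\nu$ for every $v\in\mathcal L$, by (9);
- $\|X_a\|>\theta$ for some feature $a$, by Proposition 1.

Draw $G\sim\mathcal N(0,I_d)$. Let $\phi$ be a unit eigenvector of $X_G$ whose eigenvalue has the largest absolute value, and set $v^*=\tilde{\mathbb E}[\phi^2u]$. Since $\langle v,v^*\rangle=\langle\phi,X_v\phi\rangle$, the first two facts give $\|v^*\|\le1$ and $|\langle v,v^*\rangle|\le\nu$ for all $v\in\mathcal L$.

Write $G=G_1a+G_\perp$ with $G_\perp\perp a$. The two parts are independent. For symmetric $D\times D$ matrices with $\|\sum Y_l^2\|\le1$ and independent standard Gaussians $\xi_l$, one has $\Pr(\|\sum\xi_lY_l\|\ge\rho)\le2De^{-\rho^2/2}$ (Tropp, 2012). Take $\rho=\sqrt{2\log(4D)}$. With probability at least $D^{-O(1/\theta^2)}$, both $\|X_{G_\perp}\|\le\rho$ and $|G_1|\ge4\rho/\theta$. On this event

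$$|G_1|\,|\langle a,v^*\rangle|\ge\|X_G\|-\rho\ge|G_1|\theta-2\rho,$$

so $|\langle a,v^*\rangle|\ge\theta/2$.

Make $D^{O(1/\theta^2)}\log(m/\nu)$ independent draws and add all the resulting vectors to $\mathcal L$. Except with probability $\nu/(200m)$, at least one of them has correlation $\theta/2$ with a feature. We do not need to know which one.

*(Part 3: termination.)* Suppose that $n$ different rounds produce such a vector for the same feature $a$. Change signs so that these vectors satisfy $\langle v_l,a\rangle\ge\theta/2$. Their pairwise inner products are at most $\nu$, so

$$n^2\theta^2/4\le\Big\|\sum_lv_l\Big\|^2\le n+n^2\nu .$$

As $\theta^2/4=2\nu$, this gives $n\le1/\nu$. With probability $0.99$ the procedure thus stops within $m/\nu+1$ rounds. We abort it if it does not. ∎

### 6.3 Accuracy of the Local Mean

**Proof of Proposition 3.** Independence of the signs gives $\mathbb E[\mathrm{sign}(h_i)x]=\mathbb E[\lambda_i]a_i$, where $\mathrm{sign}(0)=0$. Also $\mathbb E\lambda_i\ge q_i>p/2$.

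Let $E$ be the event that $|\langle w-w_i,x\rangle|\ge1/4$ or $|\langle w_i,x\rangle-h_i|\ge1/4$. Outside $E$ we have $\tau(\langle w,x\rangle)=\mathrm{sign}(h_i)$. For a unit vector $y$, Cauchy–Schwarz conditionally on $\lambda$ and (2) give $\mathbb E[\mathbf 1_E|\langle y,x\rangle|]\le B\,\mathbb E\sqrt{\Pr(E\mid\lambda)}$. By (4),

$$\|\mu(w)-\mathbb E[\lambda_i]a_i\|\le3B\,\mathbb E\,e^{-1/(64V_\lambda(w-w_i))}+3Be^{-1/(64\delta^2)}.$$

Use $e^{-z}\le(2t/z)^{2t}$ and $V_\lambda(w-w_i)=64B^2V_\lambda(u)$ in the first term, and (5) in the second. This gives

$$\|\hat\mu-\mathbb E[\lambda_i]a_i\|\le3B(2^{13}tB^2)^{2t}\,\mathbb EV_\lambda(u)^{2t}+\frac{q\eta}{16\Gamma}.$$

For $c>0$ one has $\|\hat\mu/\|\hat\mu\|-a_i\|\le2\|\hat\mu-ca_i\|/c$, where $0/\|0\|$ may be read as any unit vector. Take $c=\mathbb E\lambda_i$. The claim follows from $q\le p$ and $12B(2^{13}tB^2)^{2t}\le\Gamma^t$. ∎

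### 6.4 Finding Every Readable Feature

**Proof of Theorem 1.** Compute $\mathcal L$ by Proposition 2, and assume (8). Repeat what follows for every $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge q$, and output all the vectors obtained. For the analysis, fix a readable feature $i$ and the value $p$ with $p/2<q_i\le p$.

*(Part 1: a convex set containing the probe.)* Define the convex body

$$K=\big\{w:\ \|w\|\le B,\ \ \hat M_k(w)\le(3B)^{2k}p\ \text{ for }k\in\{t,T\}\big\}.$$

For these $k$, (5) gives $\sqrt k\,\delta\le\sqrt\delta\le q^{1/(2t)}\le p^{1/(2k)}$. By Minkowski's inequality and (4),

$$M_k(w_i)^{1/(2k)}\le Bp^{1/(2k)}+\sqrt k\,\delta\le2Bp^{1/(2k)}.$$

Together with (8), this shows that $w_i\in K$. Conversely, (8) gives $M_k(w)\le(4B)^{2k}p$ for all $w\in K$. So for every $w\in K$, the vector $u=(w-w_i)/(8B)$ satisfies

$$\|u\|\le1,\qquad M_t(u)\le p,\qquad M_T(u)\le p. \tag{10}$$

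*(Part 2: enumeration.)* Let $\mathcal W$ be the set of points reached from $0$ by at most $B^2/\nu^2$ moves

$$w\mapsto\mathrm{Proj}_K(w\pm\nu v),\qquad v\in\mathcal L.$$

Its size is at most $(2|\mathcal L|+1)^{B^2/\nu^2}=(dm/q)^{\mathrm{poly}(B,t)}$.

If $|\langle v,w-w_i\rangle|>\nu$ for some $v\in\mathcal L$, one of the two moves along $v$ lowers $\|w-w_i\|^2$ by more than $\nu^2$. This uses $\|v\|\le1$ and $w_i\in K$. Since $\|w_i\|\le B$, some $w\in\mathcal W$ must satisfy $|\langle v,w-w_i\rangle|\le\nu$ for all $v\in\mathcal L$. For this $w$, (4), Proposition 2 and (10) give

$$\mathbb EV_\lambda(u)^{2t}\le M_{2t}(u)\le\beta(2p+q)\le3\beta p .$$

For each $w\in\mathcal W$, estimate $\mu(w)$ on fresh examples to accuracy $q\eta/(32\Gamma)$ and normalize. As $\mathbb E\|x\|^2\le dB^2$, Chebyshev's inequality makes all these estimates, and those of Part 3, accurate with probability $0.99$ within the stated budget. By Proposition 3, one resulting unit vector $\hat a$ satisfies

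$$\|\hat a-a_i\|\le3(12\Gamma)^{-t}+\frac\eta{4\Gamma}. \tag{11}$$

To prove (ii), run everything with $\max\{t,\lceil\log(1/\eta)\rceil\}$ in place of $t$. This preserves the two required properties of $t$, and makes (11) at most $\eta$.

*(Part 3: iteration for tied features.)* Now let $w_i=a_i$. The error $\Delta=\|\hat a-a_i\|$ in (11) is at most $1/(2\Gamma)$. Put $w=\mathrm{Proj}_K(\hat a)$, and replace $\hat a$ by the normalized estimate of $\mu(w)$.

Since $a_i\in K$, we have $\|w-a_i\|\le\Delta$, so $V_\lambda(u)\le\Delta^2$ by (2). By (4) and (10),

$$\mathbb EV_\lambda(u)^{2t}\le\Delta^{2t}M_t(u)\le\Delta^{2t}p .$$

Proposition 3 bounds the new error by

$$(\Gamma\Delta^2)^t+\frac\eta{4\Gamma}\le\frac\Delta2+\frac\eta{4\Gamma}.$$

The error therefore stays below $1/(2\Gamma)$, and it is at most $\eta$ after $\lceil\log_2(1/\eta)\rceil$ iterations. Applying this to every candidate proves (i). ∎

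### 6.5 Removing Spurious Features

**Proof of Theorem 2.** After decreasing $\eta$ and enlarging $c_0$, we may assume $\eta,\delta\le\kappa^2$ and aim for accuracy $4\eta$. Set

$$p_0=\Big(\frac{q\eta}{8mB}\Big)^2\Big(\frac q4\Big)^{32B^2}.$$

Run Theorem 1(i) with accuracy $p_0$. Since $\log(1/p_0)=O(B^2\log(m/(q\eta)))$, this again requires only a larger absolute constant $c_0$.

Define the forbidden set $\mathcal Z=\{z:\kappa<|z|<1-\kappa\}$. In case (c), add $\{z:|z|>1+\kappa\}$ to it. We test each unit vector $u$ in the list for

$$\Pr(\langle u,x\rangle\in\mathcal Z)\le p_0,\qquad\|\mu(u)\|\ge\frac q2,\qquad\Big\|\frac{\mu(u)}{\|\mu(u)\|}-u\Big\|\le\eta. \tag{12}$$

*(Part 1: true features pass.)* Let $\|u-a_i\|\le p_0$. Given $\lambda$, the linear form $\langle u,x\rangle-h_i$ has standard deviation at most $\delta+Bp_0$. By (3) and (4), its absolute value exceeds $\kappa$ with probability at most $p_0^2$. So the first quantity in (12) is at most $p_0^2$, and Cauchy–Schwarz gives $\|\mu(u)-\mathbb E[\lambda_i]a_i\|\le2Bp_0$. The second quantity is then at least $3q/4$, and the third is at most $\eta/2$.

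With these margins, estimates from fresh examples let us keep all such vectors, and only vectors satisfying (12), with probability $0.9$. It remains to show that every $u$ satisfying (12) is within $4\eta$ of some $\pm a_j$. Readability implies $\sigma\le\delta$ and $|\langle a_i,a_j\rangle|\le\delta$ for $i\ne j$. A maximal family of surviving vectors with pairwise inner products at most $1/2$ in absolute value is then the desired output.

*(Part 2: a surviving vector combines few features.)* Let $z=\langle u,x\rangle$ and $J=\{j:|\langle u,a_j\rangle|\ge1/(4B)\}$. Any set of at most $1/\delta$ features has a Gram matrix of norm at most $2$, so $|J|\le32B^2$.

For $j\notin J$, flipping $\varepsilon_j$ preserves the law of $z$ and changes $z$ by less than $1/2$. This can change $\tau(z)$ only if the old or the new value lies in $\mathcal Z$. Hence $|\mathbb E[\tau(z)h_j]|\le2Bp_0$.

Likewise, replacing $\xi$ by $-\xi$ changes $\tau(z)$ with probability at most $2p_0+2e^{-1/(32\delta^2)}\le3p_0$. Hence $\|\mathbb E[\tau(z)\xi]\|\le\sqrt{3p_0}$.

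So $\mu(u)$ is within $2mBp_0+\sqrt{3p_0}\le q\eta/2$ of the span of the features in $J$. By (12),

$$u=\sum_{j\in J}c_ja_j+y,\qquad\|y\|\le2\eta .$$

The Gram matrix of $J$ is within $32B^2\delta$ of the identity, and $|c_j-\langle u,a_j\rangle|\le\delta\|c\|_1+2\eta$. Therefore

$$\Big|\sum_{j\in J}c_j^2-1\Big|\le\kappa,\qquad\|c\|_1\le6B,\qquad|c_j|\ge\frac1{5B}. \tag{13}$$

If $|J|=1$ we are done. Assume $|J|\ge2$. Then (13) gives $|c_j|\le1-1/(60B^2)$ for all $j$. We derive a contradiction.

*(Part 3: signed sums avoid the forbidden set.)* Write $z=\sum_{j\in J}c_jh_j+e$. Given $\lambda$, the remainder $e$ is a linear form in $(\varepsilon,\xi)$ with standard deviation at most $6B\delta+2B\eta\le8B\kappa^2$. Given also the signs in $J$, its second moment is at most $32B^2(8B\kappa^2)^2\le\kappa^2/4$. So $|e|\le\kappa$ with conditional probability at least $3/4$.

Call a nonempty $I\subseteq J$ *common* if $\Pr(S\cap J=I)\ge q2^{-|J|}$. Every $j\in J$ lies in a common set, because $q_j\ge q$.

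Fix a common $I$ and signs $(s_j)_{j\in I}$. Consider the event that $S\cap J=I$, that $\varepsilon_j=s_j$ and $\lambda_j\le1+\kappa$ for $j\in I$, and that $|e|\le\kappa$. Its probability is at least

$$\tfrac34\,q\,(q/4)^{|J|}>p_0. \tag{14}$$

On this event $z$ is within $7B\kappa$ of $\sum_{j\in I}s_jc_j$. Put $\kappa'=8B\kappa=1/(125B^2)$. By (12), every signed sum over $I$ has absolute value at most $\kappa'$ or at least $1-\kappa'$. In case (c), its absolute value is also at most $1+\kappa'$.

Choosing signs greedily gives a signed sum of absolute value at most $\max_j|c_j|<1-\kappa'$, and hence at most $\kappa'$. Flipping the sign of any $j\in I$ gives a sum of absolute value at least $2/(5B)-\kappa'>\kappa'$, and hence at least $1-\kappa'$. It follows that

$$|c_j|\ge\tfrac12-\kappa'\quad\text{for all }j\in J,\qquad\text{and so}\qquad|J|\le4 .$$

A common set cannot have one element, since it has a signed sum near zero. It cannot have three elements either. One coefficient would then have size at least $1-3\kappa'$, making $\sum c_j^2>1.4$.

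*(Part 4: the three cases.)*

In case (a), take a common $I$ and signs whose sum has absolute value at most $\kappa'$. For one $j\in I$, require $\lambda_j\in[1.2,1.8]$ instead of $\lambda_j\le1+\kappa$. The modified event still satisfies (14), and on it $0.09\le|z|\le0.81$. This contradicts (12).

In case (b), the hypothesis provides a common set of odd size, which we have excluded.

In case (c), a common set of size four would have a signed sum near $2$. So all common sets are pairs $\{j,k\}$, with $|c_j|+|c_k|\le1+\kappa'$. Every $|c_j|$ is then within $2\kappa'$ of $1/2$, and (13) forces $|J|=4$. The hypothesis now provides a common set that is not a pair, a contradiction. ∎

### 6.6 The Statistical Query Lower Bound

**Proof of Theorem 3.** Call a distribution on a sphere an *$\ell$-design* if it integrates all polynomials of degree at most $\ell$ as the uniform distribution does.

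*(Part 1: a nearly orthogonal design in $\mathbb R^b$.)* Let $\Phi=(\Phi_1,\dots,\Phi_n)$, with $\Phi_1=1$, be an orthonormal basis of these polynomials on $\mathbb S^{b-1}$. Then $n\le(b+1)^\ell\le d^2$, and $\|\Phi\|^2=n$ everywhere by rotation invariance.

Draw $N=d^5$ independent uniform points $z_k$, and set

$$\Delta=\frac1N\sum_k\Phi(z_k)-e_1,\qquad H=\frac1N\sum_k\Phi(z_k)\Phi(z_k)^\top .$$

Both $n\,\mathbb E\|\Delta\|^2$ and $\mathbb E\|H-I\|_F^2$ are at most $n^2/N\le1/d$. Also $\Pr(|\langle z_k,z_l\rangle|\ge\rho)\le2e^{-b\rho^2/2}$ for $k\ne l$. So we can fix points with

$$\sqrt n\|\Delta\|\le\tfrac14,\qquad\|H-I\|\le\tfrac12,\qquad|\langle z_k,z_l\rangle|\le5\sqrt{\log d/b}\quad(k\ne l).$$

The weights $p_k=(1-\langle\Phi(z_k),H^{-1}\Delta\rangle)/N$ are at least $1/(2N)$ and satisfy $\sum_kp_k\Phi(z_k)=e_1$. They define an $\ell$-design. It remains one after multiplication by a random sign.

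*(Part 2: the model.)* Split $\mathbb R^d$ into $s$ blocks of dimension $b$. Place a copy of $z_1,\dots,z_N$ in each block, and take these as the features. Independently in each block, activate one feature with probabilities $(p_k)$. Give it an independent magnitude distributed as $\frac32\chi_b/\sqrt b$ conditioned on $[1,2]$. Finally, rotate all features by one uniformly random orthogonal matrix $O$.

The active features are orthogonal, so (2) holds with $B=2$. A feature receives interference from at most one active feature, of size at most $10\sqrt{\log d/b}=\delta$. Its frequency is at least $1/(2N)=q$.

Removing the conditioning on $[1,2]$ changes the law of $x$ by at most $de^{-\Omega(b)}=o(d^{-\ell/10})$ in total variation. So we analyze the unconditioned model, with half the tolerance.

In that model $x=R\,O\omega$, with $R=\|x\|$ and $\omega\in\mathbb S^{d-1}$. The block norms are those of a Gaussian vector with law $\mathcal N_0=\mathcal N(0,\frac9{4b}I)$. Hence $R$ has the law of that vector's norm and is independent of $\omega$. Moreover $\omega$ is an $\ell$-design. To see this, condition on the block norms and replace the block directions by uniform ones, one at a time.

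*(Part 3: one query.)* For a query $\psi$, let $\bar\psi(y)=\mathbb E\psi(Ry)$ on the sphere, with spherical harmonic components $\bar\psi_k$. Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^{d-1}$, with $P_k(1)=1$. We use two classical identities (Müller, 1966):

$$\mathbb E_O[\bar\psi(Oy)\bar\psi(Oy')]=\sum_{k\ge0}\|\bar\psi_k\|_2^2P_k(\langle y,y'\rangle),\qquad P_k(c)=\mathbb E\big(c+\mathrm i\sqrt{1-c^2}\,U\big)^k,$$

where $U$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.

The exact answer to the query is $\mathbb E_\omega\bar\psi(O\omega)$. Its mean over $O$ is $\mathbb E_{\mathcal N_0}\psi$. Its variance is $\sum_{k\ge1}\|\bar\psi_k\|_2^2\,\mathbb EP_k(c)$, where $c=\langle\omega,\omega'\rangle$ for an independent copy $\omega'$.

The terms with $k\le\ell$ vanish because $\omega$ is a design. For $k>\ell$, we have $|P_k(c)|\le\mathbb E_U(c^2+U^2)^{\ell/2}$, since $c^2+(1-c^2)U^2\le1$. The design property also gives $\mathbb Ec^\ell\le(\ell/d)^{\ell/2}$, and $\mathbb EU^\ell\le(\ell/(d-1))^{\ell/2}$. As $\|\bar\psi\|_2\le1$, the variance is at most $(4\ell/d)^{\ell/2}$.

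*(Part 4: all queries.)* Fix the algorithm's randomness. Consider the run in which each query is answered by its mean under $\mathcal N_0$. The queries and the output of this run do not depend on $O$. By Chebyshev's inequality and a union bound, all its answers are within the tolerance, except with probability at most

$$4d^{3\ell/10}(4\ell/d)^{\ell/2}=o(1).$$

Each rotated feature is uniform on the sphere. So the probability that some output vector has correlation at least $1/2$ with some feature is at most $2md^{\ell/10}e^{-d/8}=o(1)$. ∎
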